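# THE EULER AND WEIERSTRASS CONDITIONS FOR NONSMOOTH MULTIPLE INTEGRALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions are proved for integral functionals in any number of independent and dependent variables. In tubes around the minimizer the Lagrangian is integrably bounded and Lipschitz in the state, but in the gradient it need only be lower semicontinuous, and no convexity is assumed. A single multiplier field satisfies a subgradient Euler condition, a transversality condition and, for a strong minimum, the Weierstrass inequality in all rank-one directions. The Euler condition uses the hull of the subdifferential generated by divergence-free oscillations. With one independent variable this is the partial convexification in the theorem of Ioffe and Rockafellar. Conversely, up to a translation and one additional unknown, every point in the hull of a compact set occurs as the only multiplier of a corresponding Lipschitz problem. For Lipschitz Lagrangians, a rank-one maximum principle is also proved under a convex gradient constraint with a Slater point.

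*AMS subject classification:* 49K10, 49K20, 49J52, 49J45.

## 1 Introduction

Let $\Omega\subset R^d$ be a bounded Lipschitz domain, $M$ the space of $m\times d$ matrices, and $Z=R^m\times M$, with Euclidean norms. For $u\in W^{1,1}(\Omega;R^m)$ write $Du=(u,\nabla u)$. We study the minimization of

$$J(u)=l(Tu)+\int_\Omega L(x,u(x),\nabla u(x))\,dx, \tag{1}$$

where $Tu=\int_{\partial\Omega}\beta u\in R^q$ for a bounded measurable matrix function $\beta$. Neither $l$ nor $L(x,u,\xi)$ is assumed continuous.

Let $\mathrm{Lip}(\Omega)$ be the space of Lipschitz maps $\bar\Omega\to R^m$, and $\mathrm{Lip}_0(\Omega)$ the subspace of those vanishing on $\partial\Omega$. Variations are taken in a linear space $V$ with $\mathrm{Lip}_0(\Omega)\subset V\subset\mathrm{Lip}(\Omega)$ and $T(V)=R^q$, where $q=0$ is allowed. This covers fixed, free and mixed boundary values. For $\Omega=(0,1)$ and $Tu=(u(0),u(1))$ it is the generalized problem of Bolza.

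We say that $u_*$ gives a *minimum of radius* $R\in(0,\infty]$ if for each $N<R$ there is $\delta>0$ such that

$$J(u_*+v)\ge J(u_*)\quad\text{when } v\in V,\ \ \|\nabla v\|_\infty\le N,\ \ \|v\|_\infty+\|\nabla v\|_1\le\delta .$$

A classical weak minimum has some positive radius. A strong minimum, or a local minimum in $W^{1,1}$, has radius $\infty$.

For smooth $L$, the Euler equation says that $P=L_\xi$ satisfies $\operatorname{div}P=L_u$. At a strong minimum the Weierstrass inequality holds in rank-one directions (Graves [12]), and $L$ is quasiconvex at $\nabla u_*(x)$ (Meyers [17]). One formula contains both facts. Let $Q=(0,1)^d$, and let $\mathcal T_N$ be the set of pairs $(A,\varphi)$ with $A\in M$, $\operatorname{rank}A\le1$, $\varphi\in \mathrm{Lip}_0(Q)$ and $\|A+\nabla\varphi\|_\infty<N$. By the *Weierstrass inequality* we mean

$$\int_Q L\big(x,u_*(x),\nabla u_*(x)+A+\nabla\varphi(t)\big)\,dt\ \ge\ L(x,Du_*(x))+\langle P,A\rangle . \tag{2}$$

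The matrices $P$ satisfying (2) for all pairs in $\mathcal T_N$ form a closed convex set $W_N(x)$. The integrand $L=\det\xi$, with $m=d=2$, shows that the restriction on the rank is needed.

For $d=1$ the nonsmooth theory is well developed. Let $\partial$ denote the limiting subdifferential, recalled below. For Lipschitz integrands Clarke [5] obtained an Euler condition which in our notation reads

$$(\operatorname{div}P(x),P(x))\in\operatorname{conv}\partial L(x,Du_*(x))\quad\text{a.e.} \tag{3}$$

Loewen and Rockafellar [16] and Mordukhovich [18] sharpened it to

$$\operatorname{div}P(x)\in\operatorname{conv}\{w:\ (w,P(x))\in\partial L(x,Du_*(x))\}\quad\text{a.e.} \tag{4}$$

Ioffe and Rockafellar [14] proved that one adjoint arc satisfies both (4) and the Weierstrass inequality, for finite integrands that may be nonconvex and discontinuous in the velocity. Extended-real-valued integrands were then treated by Ioffe [13], Vinter and Zheng [24] and Clarke [8].

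Less is known for multiple integrals. Clarke [6] proved (3) for locally Lipschitz integrands, and Bousquet [3] weakened his growth assumptions. Bonfanti and Cellina [2] treated integrands convex in the gradient, and Dolgopolik [9] codifferentiable ones. For $m,d\ge2$ we know of no result that pairs a subgradient Euler condition with (2) for nonconvex nonsmooth integrands, or that admits discontinuity in the gradient. It is also unclear at first what should replace (4). Its proof uses uniform convergence of approximate adjoint arcs, and for $d\ge2$ a bound on $\operatorname{div}P$ gives no such compactness. In fact (4) is false for $d=2$ (Example 1).

We extend the theorem of [14] to all $m$ and $d$ and determine how much convexification the Euler condition requires. Two definitions are needed.

For a function $f$ on a Euclidean space, finite at $z$, we write $\zeta\in\partial_pf(z)$ if $f(z+h)\ge f(z)+\langle\zeta,h\rangle-C|h|^2$ for some $C$ and all small $h$. The set $\partial f(z)$ consists of the limits of $\zeta_k\in\partial_pf(z_k)$ with $z_k\to z$ and $f(z_k)\to f(z)$. Subgradients of $L$ are taken in $(u,\xi)$ only.

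A sequence $(w_k,P_k)$ in $L^1(\Omega;Z)$ will be called *null* if it converges weakly to zero and

$$\sup\Big\{\int_\Omega\langle P_k,\nabla\varphi\rangle:\ \varphi\in \mathrm{Lip}_0(\Omega),\ |\nabla\varphi|\le1\Big\}\to0 .$$

The *divergence hull* $K^{\rm div}$ of a compact set $K\subset Z$ consists of the points $\zeta$ for which there are measurable $\zeta_k:Q\to K$ such that $\zeta_k-\zeta$ is null on $Q$. Hulls of this type come from the theory of compensated compactness [23, 10, 22]. For $d=1$ this hull is exactly the partial convexification in (4), and for $m<d$ it is the convex hull. For $d=2$ and $K\subset\{0\}\times M$ it is the quasiconvex hull, after a rotation.

Our assumptions are the direct analogues of those in [14]:

**(A₁)** $l:R^q\to(-\infty,\infty]$ is lower semicontinuous and finite at $Tu_*$;

**(A₂)** $L:\Omega\times Z\to(-\infty,\infty]$ is Lebesgue–Borel measurable, and $L(x,\cdot)$ is lower semicontinuous;

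**(A₃)** for each $N<R$ there are $\rho>0$ and $c\in L^1(\Omega)$ such that

$$|L(x,u,\xi)|\le c(x),\qquad |L(x,u,\xi)-L(x,u',\xi)|\le c(x)|u-u'|$$

whenever $|\xi-\nabla u_*(x)|\le N$ and $u,u'$ lie within $\rho$ of $u_*(x)$.

**Theorem 1** *Let $u_*$ give a minimum of radius $R$, and assume (A₁)–(A₃). Then*

$$\Gamma(x)=\{(w,S)\in\partial L(x,Du_*(x)):\ S\in W_R(x)\}$$

*is nonempty and compact for a.e. $x$, and there is $P\in L^1(\Omega;M)$ with $\operatorname{div}P\in L^1(\Omega;R^m)$ satisfying the following.*

*(a) Euler condition: $(\operatorname{div}P(x),P(x))\in\Gamma(x)^{\rm div}$ a.e.*

*(b) Weierstrass condition: $P(x)\in W_R(x)$ a.e.*

*(c) Transversality condition: for some $\eta\in\partial l(Tu_*)$,*

$$\int_\Omega\big(\langle\operatorname{div}P,v\rangle+\langle P,\nabla v\rangle\big)+\langle\eta,Tv\rangle=0\quad\text{for all }v\in V .$$

Thus the Weierstrass inequality holds both for $P$ and for each subgradient from which $P$ is formed. The case $d=1$ contains Theorem 1 of [14].

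The next result shows that the hull in (a) is dictated by the problem. We write $w^1$ for the first coordinate of $w$. The *natural boundary condition* is (c) with $V=\mathrm{Lip}(\Omega)$ and $q=0$.

**Theorem 2** *Let $K\subset Z$ be a nonempty compact subset of the hyperplane $\{w^1=0\}$. Then $0\in K^{\rm div}$ if and only if there is an integrand $L$ on $Q\times Z$ with $L(x,0)=0$, measurable in $x$, uniformly Lipschitz in $(u,\xi)$ and convex in $\xi$, such that:*

*(i) $u=0$ minimizes $\int_QL(x,Du)$ over $W^{1,1}(Q;R^m)$;*

*(ii) $P=0$ is the only field satisfying (3) and the natural boundary condition;*

*(iii) $\partial L(x,0)\subset K\cup\{w^1<0\}$ on a set of positive measure.*

On the set in (iii), a convex combination of subgradients that produces the multiplier can use only points of $K$. So consider any rule for convexifying $\partial L$ that stays inside the convex hull and disregards the subgradients that cannot contribute, as (3), (4) and (a) do. If it is to give a necessary condition, it must produce $0$ from $K$ whenever $0\in K^{\rm div}$. Any compact set and any point of its hull can be put in this position by a translation and the addition of one unknown.

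The method also handles a constraint $\nabla u\in U$ with $U$ compact and convex. This is a control problem of Dieudonné–Rashevsky type [4], for which Wagner proved maximum principles with convex [25] and polyconvex [26] data. Theorem 6 gives one, in rank-one directions, for Lipschitz integrands without convexity, assuming fixed boundary values and a Slater point.

As in [14] and in Clarke's decoupling principle [7], we separate the argument of $L$ from $Dv$ and penalize the difference. The Lyapunov theorem and convexification in the velocity, on which [14] relies, do not serve for vector-valued gradients. We use instead a construction based on Alberti's Lusin theorem [1]. It shows that a linear penalty is exact even when $L$ is discontinuous. After smoothing the penalty, weak variations and laminates can be tested at the same almost minimizing point, and this gives a common multiplier. Examples are collected in the last section.

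## 2 The Divergence Hull

We use two standard approximation facts. The first follows by mollification with a partition of unity.

**(S)** For $v\in\mathrm{Lip}(\Omega)$ and $\tau>0$ there is $\tilde v\in(v+\mathrm{Lip}_0(\Omega))\cap C^\infty(\Omega)$ with $\|\tilde v-v\|_\infty+\|\nabla\tilde v-\nabla v\|_1\le\tau$ and $\|\nabla\tilde v\|_\infty\le\|\nabla v\|_\infty+\tau$.

**(T)** There is $C_0=C_0(m,d)$ such that for $v\in W^{1,1}(Q;R^m)$ and $\lambda>0$ some $\tilde v\in\mathrm{Lip}(Q)$ satisfies

$$\|D\tilde v\|_\infty\le C_0\lambda,\qquad \int_Q|Dv-D\tilde v|\le C_0\int_Q(|Dv|-\lambda)_+ .$$

With $\nabla$ in place of $D$, (T) is the Lipschitz truncation of [11, Proposition A.1] at level $2\lambda$. To get the stated form, add a constant so that the mean of $\tilde v$ is the point of the $\lambda$-ball nearest to the mean of $v$, and use Poincaré's inequality. For measurability of set-valued maps and for measurable selections we refer to [21, Chapter 14].

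**Lemma 1** *Let $f_k$ be null on $\Omega$, and let $\mathcal G$ be a bounded subset of $L^\infty(\Omega)$ that is relatively compact in $L^1$. Then*

$$\sup\Big\{\Big|\int_\Omega g\langle f_k,Dv\rangle\Big|:\ g\in\mathcal G,\ v\in\mathrm{Lip}(\Omega),\ \|Dv\|_\infty\le1\Big\}\to0 .$$

*In particular, $gf_k$ is null for every $g\in L^\infty$.*

**Proof.** Let $f_k=(w_k,P_k)$. For a fixed $g\in C^1_c(\Omega)$,

$$g\langle f_k,Dv\rangle=\langle P_k,\nabla(gv)\rangle+\langle gw_k-P_k\nabla g,\,v\rangle .$$

The integral of the first term tends to zero uniformly in $v$ by definition. So does that of the second, because $gw_k-P_k\nabla g$ tends weakly to zero and $v$ ranges over a compact subset of $C(\bar\Omega;R^m)$. The set $\mathcal G$ can be approximated in $L^1$, to any accuracy, by finitely many such $g$ with the same uniform bound. Since the $f_k$ are equi-integrable, the lemma follows. ∎

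It is convenient to express nullity through a norm. Fix a dense sequence $e_i$ in the unit ball of $C(\bar Q;Z)$. For $f=(w,P)\in L^1(Q;Z)$ put

$$[f]=\sup\Big\{\int_Q\langle P,\nabla\varphi\rangle:\ \varphi\in\mathrm{Lip}_0(Q),\ |\nabla\varphi|\le1\Big\}+\sum_{i\ge1}2^{-i}\Big|\int_Q\langle f,e_i\rangle\Big| .$$

Then $[f]\le2\|f\|_1$. Moreover, $\zeta\in K^{\rm div}$ exactly when the infimum of $[f-\zeta]$ over measurable $f:Q\to K$ is zero. The hull is monotone and commutes with translations, and $K\subset K^{\rm div}\subset\operatorname{conv}K$.

**Proposition 1** *Let $K\subset Z$ be nonempty and compact.*

*(i) If $(w',P')$ and $(w'',P'')$ lie in $K^{\rm div}$ and $\operatorname{rank}(P'-P'')<d$, then so does the segment joining them. Hence $K^{\rm div}=\operatorname{conv}K$ when $m<d$.*

*(ii) Suppose the matrix components of the points of $K$ lie in a linear subspace whose nonzero elements have rank $d$, as is always the case for $d=1$. Then*

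$$K^{\rm div}=\{(w,P):\ w\in\operatorname{conv}\{w':(w',P)\in K\}\}.$$

*(iii) If $w^1\le0$ on $K$, every point of $K^{\rm div}$ with $w^1=0$ lies in $(K\cap\{w^1=0\})^{\rm div}$.*

**Proof.** (i) Denote the two points by $\zeta',\zeta''$, and let $\zeta'_k,\zeta''_k$ be corresponding $K$-valued sequences. Take $e\ne0$ with $(P'-P'')e=0$. Put $g_j(x)=g(j\langle e,x\rangle)$, where $g$ is the characteristic function of a periodic subset of the line with density $\theta$. The sequence $(g_j-\theta)(\zeta'-\zeta'')$ is null, since its matrix part is divergence-free. For fixed $j$, Lemma 1 shows that the $K$-valued fields $g_j\zeta_k'+(1-g_j)\zeta_k''$ converge in the norm $[\cdot]$ to $g_j\zeta'+(1-g_j)\zeta''$. Hence $\theta\zeta'+(1-\theta)\zeta''\in K^{\rm div}$.

(ii) The inclusion $\supset$ follows from (i). Conversely, let $(w_k,P_k)$ be $K$-valued with $(w_k-w,P_k-P)$ null, and set $F_k=P_k-P$. By Lemma 1 and (T), for each $\lambda>0$,

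$$\sup\Big\{\int_Q\langle F_k,\nabla v\rangle:\ \|Dv\|_2\le1\Big\}\le\lambda\, o(1)+C/\lambda .$$

So the supremum tends to zero. Taking periodic $v$, we obtain for the Fourier coefficients

$$\sum_{\omega\ne0}|\hat F_k(\omega)\omega|^2/|\omega|^2\to0 ,$$

and also $\hat F_k(0)\to0$. On the given subspace $|S\omega|\ge\kappa|S||\omega|$ for some $\kappa>0$, so $F_k\to0$ in $L^2$. Therefore the set $\{w':(w',P)\in K\}$ is nonempty, and the distance from $w_k$ to it tends to zero in measure. The weak limit $w$ lies in its convex hull.

(iii) The functions $w_k^1\le0$ have integrals tending to zero. Hence the distance from $(w_k,P_k)$ to $K\cap\{w^1=0\}$ tends to zero in $L^1$, and we may project onto that set. ∎

For $d=2$, the Fourier argument shows that a bounded null sequence has matrix part $L^2$-close to periodic divergence-free fields. These become gradients when their rows are rotated through a right angle. This gives the identification with the quasiconvex hull (see [20]) mentioned in the introduction.

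The following remark will be used repeatedly.

**(P)** Let measurable fields $\zeta_k$ be dominated by an integrable function, and let $K(x)$ be the set of cluster points of $\zeta_k(x)$. Then $K(\cdot)$ is measurable with nonempty compact values, and $\operatorname{dist}(\zeta_k,K)\to0$ a.e. and in $L^1$. Thus $\zeta_k$ differs by $o(1)$ in $L^1$ from a measurable selection of $K(\cdot)$.

**Proposition 2** *In the situation of (P), suppose that $\zeta_k-\zeta$ is null on $\Omega$. Then $\zeta(x)\in K(x)^{\rm div}$ a.e.*

**Proof.** We may assume $\zeta_k(x)\in K(x)$. The compact sets form a separable space in the Hausdorff metric $d_H$. By Lebesgue's differentiation theorem, for a.e. $x_0$,

$$\gamma(r)=\int_Q\Big(d_H\big(K(x_0+rt),K(x_0)\big)+|\zeta(x_0+rt)-\zeta(x_0)|\Big)dt\to0\quad\text{as }r\to0 .$$

For fixed small $r$, the sequence $(\zeta_k-\zeta)(x_0+r\,\cdot)$ is null on $Q$. Let $f_k$ be a measurable nearest-point projection of $\zeta_k(x_0+r\,\cdot)$ onto $K(x_0)$. Then $\limsup_k[f_k-\zeta(x_0)]\le2\gamma(r)$. Let $r\to0$. ∎

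## 3 Prescribing a Gradient Outside a Small Set

Since $L$ may be discontinuous, a gradient close to a given field $\xi$ need not have nearly the same energy. We need a gradient that equals $\xi$ outside a set of controlled size.

We use Alberti's theorem [1, Theorem 1] in the following form, which is elementary for $d=1$. For bounded measurable $f:\Omega\to M$ and $\epsilon\in(0,1)$, there is $\psi\in\mathrm{Lip}_0(\Omega)$ with $\nabla\psi=f$ outside a set of measure at most $\epsilon|\Omega|$, and $\|\nabla\psi\|_\infty\le C(m,d)\epsilon^{-1}\|f\|_\infty$.

**Theorem 3** *Let $v\in\mathrm{Lip}(\Omega)$ and a measurable $\xi:\Omega\to M$ satisfy $|\nabla v|\le N$ and $|\xi|\le N$. Let $0\le c\in L^1$ and $r,\tau>0$. Then there is $\hat v\in v+\mathrm{Lip}_0(\Omega)$ with $\|\hat v-v\|_\infty\le\tau$, $|\nabla\hat v|\le N+2r$ and*

$$\int_{\{\nabla\hat v\ne\xi\}}c\ \le\ \frac{2d^{3/2}}{r}\int_\Omega c\,|\xi-\nabla v|+\tau .$$

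**Proof.** By (S) and Lusin's theorem we may assume, with arbitrarily small errors, that $v\in C^1(\Omega)$ with $|\nabla v|\le N+r$, and that $\xi$ is continuous with $|\xi|\le N$. Choose a finite union $\Omega'\subset\Omega$ of closed dyadic cubes with $\int_{\Omega\setminus\Omega'}c$ as small as desired. Subdivide it into cubes $Q_i$ of side $h$ and center $x_i$. Put

$$e_i=\xi(x_i)-\nabla v(x_i),\qquad \alpha_i=\sqrt d\,|e_i|/r,\qquad \chi_i(x)=\min\Big\{1,\frac{\operatorname{dist}(x,\partial Q_i)}{\alpha_ih}\Big\},$$

with $\chi_i=1$ if $e_i=0$. Define $\varphi_h(x)=\chi_i(x)\,e_i(x-x_i)$ on $Q_i$, and $\varphi_h=0$ outside $\Omega'$.

Then $\varphi_h\in\mathrm{Lip}_0(\Omega)$, $\varphi_h\to0$ uniformly as $h\to0$, and $|\nabla\varphi_h-\chi_ie_i|\le r/2$ on $Q_i$. The matrix $\nabla v+\chi_ie_i$ lies within a uniform $o(1)$ of the segment from $\nabla v(x_i)$ to $\xi(x_i)$. Hence $|\nabla v+\nabla\varphi_h|\le N+3r/2+o(1)$.

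Let $F_h$ be the union of the sets $\{\chi_i<1\}$. It occupies a fraction at most $2d\alpha_i$ of $Q_i$, so

$$\limsup_{h\to0}\int_{F_h}c\le\frac{2d^{3/2}}r\int_\Omega c\,|\xi-\nabla v| .$$

For continuous $c$ this is a statement about Riemann sums, and the general case follows by approximation in $L^1$.

Let $f_h=\xi-\nabla v-\nabla\varphi_h$ on $\Omega'\setminus F_h$, and $f_h=0$ elsewhere. Then $\|f_h\|_\infty\to0$. Apply Alberti's theorem with $\epsilon=(h+\|f_h\|_\infty)^{1/2}$. It gives $\psi_h\in\mathrm{Lip}_0(\Omega)$ with $\|D\psi_h\|_\infty\to0$ and $|\{\nabla\psi_h\ne f_h\}|\to0$. For small $h$, the function $\hat v=v+\varphi_h+\psi_h$ has the required properties. ∎

## 4 An Auxiliary Problem – Decoupling

In Sections 4–6 the hypotheses of Theorem 1 are in force. After translating the arguments and subtracting the values at $u_*$, we assume

$$u_*=0,\qquad L(x,0)=0,\qquad l(0)=0 .$$

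In the auxiliary problem, the arguments of $l$ and $L$ vary independently of $v$. The next theorem is a quantitative counterpart of the uniform lower semicontinuity condition of [14].

**Theorem 4** *For each $N\in(0,R)$ there are $\rho,\delta,\lambda>0$ and an integrable $c\ge1$ with the following property. Put*

$$B=\{(u,\xi):|u|\le\rho,\ |\xi|\le N\},\qquad X=\Big\{v\in V:\ \|v\|_\infty<\rho,\ \|\nabla v\|_\infty<N,\ \int c|\nabla v|<\delta\Big\}.$$

*Then $|L(x,\cdot)|\le c(x)$ on $B$, and*

$$l(b)+\int_\Omega L(x,y(x))\,dx+\lambda\Big(|b-Tv|+\int_\Omega c\,|y-Dv|\Big)\ge0 \tag{5}$$

*for all $v\in X$, all $|b|\le\rho$ and all measurable $y:\Omega\to B$.*

**Proof.** Fix $r>0$ with $N'=N+3r<R$. For this $N'$, take $\rho'$ and $c\ge1$ from (A₃), and take $\delta'\le\rho'$ from the definition of a minimum. Let $T^-:R^q\to V$ be a linear right inverse of $T$. Choose $\rho\le\delta'/4$ so small that, whenever $|b|\le\rho$ and $\|v\|_\infty\le\rho$,

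$$l(b)\ge-1,\qquad \|DT^-(b-Tv)\|_\infty\le\min\{r,\delta'/4\}.$$

Given $v$, $b$ and $y=(y_0,\xi)$, let $\Delta$ be the quantity multiplied by $\lambda$ in (5). The constants below do not depend on $v,b,y,\delta$ or $\tau$. The function $v_1=v+T^-(b-Tv)$ satisfies

$$Tv_1=b,\qquad |\nabla v_1|\le N+r,\qquad \int c|y-Dv_1|\le C\Delta .$$

Apply Theorem 3 to $v_1$ and $\xi$. We obtain $\hat v\in V$ with $T\hat v=b$, $\|\hat v\|_\infty\le\delta'/2+\tau$ and $|\nabla\hat v|\le N'$. The set $E=\{\nabla\hat v\ne\xi\}$ satisfies $\int_Ec\le C\Delta+\tau$. For small $\tau$, (A₃) gives

$$J(\hat v)\le l(b)+\int L(x,y)+\int c|\hat v-y_0|+2\int_Ec\ \le\ l(b)+\int L(x,y)+C_1(\Delta+\tau).$$

Enlarging $C_1$ if necessary, we also have

$$\|\nabla\hat v\|_1\le\|\xi\|_1+N'|E|\le\delta+C_1(\Delta+\tau).$$

Choose $\delta$ with $(1+C_1)\delta<\delta'/2$. If $\Delta\le\delta$, then $J(\hat v)\ge0$ for all small $\tau$, and (5) holds with any $\lambda\ge C_1$. If $\Delta>\delta$, it holds with any $\lambda\ge(1+\int c)/\delta$. ∎

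## 5 The Auxiliary Problem – Approximate Multipliers

Put $\Gamma_N(x)=\{(w,P)\in\partial L(x,0):P\in W_N(x)\}$. For $\zeta\in L^1(\Omega;Z)$ and $\eta\in R^q$ define the residual

$$\operatorname{res}(\zeta,\eta)=\sup\Big\{\int_\Omega\langle\zeta,Dv\rangle+\langle\eta,Tv\rangle:\ v\in V,\ \|Dv\|_\infty\le1\Big\}.$$

**Theorem 5** *For each $N\in(0,R)$ there are $\eta\in\partial l(0)$ and fields $\zeta_k$, dominated by an integrable function, such that $\operatorname{res}(\zeta_k,\eta)\to0$ and, for a.e. $x$, all cluster points of $\zeta_k(x)$ lie in $\Gamma_N(x)$.*

The proof has four steps. We keep the notation of Theorem 4, pass to subsequences freely, and write $C$ for constants independent of $k$.

**Step 1 – Smoothing the penalty.** Let $h_k(e)=(|e|^2+k^{-2})^{1/2}$. Then $|e|\le h_k(e)\le|e|+1/k$, $|\nabla h_k|\le1$, and the Hessian of $h_k$ is at most $k$ times the identity. With $\epsilon_k=k^{-1/2}$, set

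$$G_k(x,z)=\min_{y\in B}\big\{L(x,y)+c(x)\big(\epsilon_k|y|^2+2\lambda h_k(z-y)\big)\big\},$$

$$l_k(a)=\min_{|b|\le\rho}\{l(b)+2\lambda h_k(a-b)\},\qquad J_k(v)=l_k(Tv)+\int_\Omega G_k(x,Dv).$$

The function $G_k$ is measurable in $x$ and $2\lambda c(x)$-Lipschitz in $z$. By (5) and measurable selection, $J_k\ge0$ on $X$. Also $J_k(0)\le C/k$. Using (S), choose $v_k\in X\cap C^1(\Omega)$ with

$$J_k(v_k)\le\inf_XJ_k+k^{-3}. \tag{6}$$

Let $b_k$ and a measurable $y_k(x)$ attain the minima defining $l_k(Tv_k)$ and $G_k(x,Dv_k(x))$. Put $\Delta_k=|b_k-Tv_k|+\int c|y_k-Dv_k|$. By (5),

$$\lambda\Delta_k+\epsilon_k\int c|y_k|^2\le J_k(v_k)\le C/k . \tag{7}$$

It follows that $\int c|Dv_k|\to0$ and, along a subsequence, $y_k\to0$ a.e. The $v_k$ are equi-Lipschitz, so they tend to zero uniformly, and $b_k\to0$.

Furthermore, $l(b_k)+\int L(x,y_k)\le J_k(v_k)\to0$. The negative part of $l(b_k)$ tends to zero by lower semicontinuity. That of $L(x,y_k)$ tends to zero in $L^1$ by lower semicontinuity and domination. The positive parts must then tend to zero too. Thus, along a subsequence,

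$$l(b_k)\to0,\qquad L(x,y_k(x))\to0\quad\text{in }L^1\text{ and a.e.} \tag{8}$$

**Step 2 – Subgradients.** Define

$$\zeta_k=(w_k,P_k)=2\lambda c\,\nabla h_k(Dv_k-y_k),\qquad \eta_k=2\lambda\nabla h_k(Tv_k-b_k).$$

Then $|\zeta_k|\le2\lambda c$ and $|\eta_k|\le2\lambda$. For a.e. $x$ and all large $k$, the point $y_k(x)$ is interior to $B$. Its minimizing property gives

$$\zeta_k(x)-2\epsilon_kc(x)y_k(x)\in\partial_pL(x,y_k(x)).$$

By (8), all cluster points of $\zeta_k(x)$ belong to $\partial L(x,0)$. In the same way we may assume $\eta_k\to\eta\in\partial l(0)$.

Using $y_k(x)$ as a competitor in the definition of $G_k$, we also get

$$G_k(x,Dv_k+z)\le G_k(x,Dv_k)+\langle\zeta_k,z\rangle+\lambda kc|z|^2\quad\text{for all }z\in Z. \tag{9}$$

The analogous inequality holds for $l_k$ and $\eta_k$.

**Step 3 – Weak variations.** Put $\ell_k(v)=\int\langle\zeta_k,Dv\rangle+\langle\eta_k,Tv\rangle$. The set $X$ is convex. For $v\in X$ and $\theta=k^{-2}$, (6) and (9) give

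$$-k^{-3}\le J_k\big(v_k+\theta(v-v_k)\big)-J_k(v_k)\le\theta\,\ell_k(v-v_k)+Ck\theta^2 .$$

Hence

$$\ell_k(v-v_k)\ge-C/k\quad\text{for all }v\in X. \tag{10}$$

By Step 1, $\ell_k(v_k)\to0$. Since $X$ contains a ball about zero in $V$ for the norm $\|Dv\|_\infty$, we conclude that $\operatorname{res}(\zeta_k,\eta)\to0$.

**Step 4 – Laminates.** Fix $(A,\varphi)\in\mathcal T_N$, and write $A=a\otimes e$ with $|e|=1$. Put $N_1=\|A+\nabla\varphi\|_\infty$, so that $|A|\le N_1<N$. Again let $\theta=k^{-2}$, with $k\ge2$.

Let $\sigma$ be a 1-periodic Lipschitz function with slope $1$ on $(0,\theta)$ and slope $-\theta/(1-\theta)$ on $(\theta,1)$. The map $a\,\sigma(\langle e,x\rangle)$ is periodic for a lattice of unit cubes with one edge equal to $e$. In one cell, fill the slab $0<\langle e,x\rangle<\theta$, up to a set of measure zero, with disjoint cubes $x_i+r_iQ$. Add $r_i\varphi((x-x_i)/r_i)$ on each cube, and repeat periodically. The result is a periodic Lipschitz map $\psi$ with $|\nabla\psi|\le N_1$. The distribution $\nu$ of its gradient is given by

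$$\int f\,d\nu=\theta\int_Qf(A+\nabla\varphi)\,dt+(1-\theta)f\Big(-\frac{\theta A}{1-\theta}\Big).$$

Fix $0<\tau\le(N-N_1)/2$. The set $O_k=\{|\nabla v_k|<\tau\}$ is open, and $|\Omega\setminus O_k|\to0$. For $\chi\in C_c^1(O_k)$ with $0\le\chi\le1$, consider

$$v^j(x)=v_k(x)+j^{-1}\chi(x)\psi(jx).$$

For large $j$ we have $\|v^j\|_\infty<\rho$ and $\|\nabla v^j\|_\infty<N$. Moreover,

$$\limsup_j\int c|\nabla v^j|\le\int c|\nabla v_k|+2\theta N\int c ,$$

and the right side is below $\delta$ for large $k$, independently of $\chi$. So $v^j\in X$ for large $j$, and $Tv^j=Tv_k$.

Insert $v^j$ in (6) and let $j\to\infty$, using periodic averaging for the Carathéodory integrand $G_k$. Then let $\chi$ tend a.e. to the characteristic function of a measurable set $E\subset O_k$. This gives

$$\int_E\int\big(G_k(x,Dv_k+(0,\xi))-G_k(x,Dv_k)\big)\,d\nu(\xi)\,dx\ge-k^{-3}.$$

Estimate the contribution of $-\theta A/(1-\theta)$ by (9), and divide by $\theta$:

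$$\int_E\Big(\int_QG_k\big(x,Dv_k+(0,A+\nabla\varphi)\big)dt-G_k(x,Dv_k)-\langle P_k,A\rangle\Big)dx\ge-C/k . \tag{11}$$

Now introduce

$$G(x,\xi)=\min_{|\xi'|\le N}\{L(x,0,\xi')+2\lambda c(x)|\xi-\xi'|\}.$$

This function is Lipschitz in $\xi$, and $G(x,\xi)\le L(x,0,\xi)$ for $|\xi|\le N$. From the definitions,

$$G_k(x,Dv_k+(0,\xi))\le G(x,\xi)+c\big(\epsilon_kN^2+2\lambda|Dv_k|+2\lambda/k\big),\qquad G_k(x,Dv_k)\ge L(x,y_k).$$

Since $E$ in (11) is arbitrary, Step 1 yields

$$\int_{O_k}\Big(\langle P_k,A\rangle-\int_QG(x,A+\nabla\varphi)\,dt\Big)_+dx\to0 . \tag{12}$$

Choose a countable subset of $\mathcal T_N$ that is dense for the metric $|A-A'|+\|\nabla\varphi-\nabla\varphi'\|_1$. Along a diagonal subsequence, the integrand in (12) tends to zero a.e. in $\Omega$ for each of these pairs. So, for a.e. $x$, every cluster point $P$ of $P_k(x)$ satisfies

$$\langle P,A\rangle\le\int_QG(x,A+\nabla\varphi)\,dt$$

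for the chosen pairs. By Lipschitz continuity of $G$, it does so for all pairs in $\mathcal T_N$. As $G(x,\xi)\le L(x,0,\xi)$ for $|\xi|\le N$, we obtain $P\in W_N(x)$. This proves Theorem 5. ∎

## 6 Proof of Theorem 1

Fix $N_0\in(0,R)$, and let $c_0$ be the corresponding function in (A₃). Suppose $N\ge N_0$ and $(w,P)\in\Gamma_N(x)$. Lipschitz continuity in $u$ gives $|w|\le c_0(x)$. Apply (2) with $\varphi=0$ and with $A$ having a single nonzero entry $\pm N_0/2$. This bounds each entry of $P$ by $2c_0(x)/N_0$. Thus the sets $\Gamma_N(x)$, $N\ge N_0$, are compact and have a common integrable bound. They decrease to $\Gamma(x)$ as $N\uparrow R$.

Let $N_i\uparrow R$. By Theorem 5 and (P), there are measurable selections $\zeta^i=(w_i,P_i)$ of $\Gamma_{N_i}$ and vectors $\eta^i\in\partial l(0)$ with $\operatorname{res}(\zeta^i,\eta^i)\le1/i$. Testing with functions in the range of $T^-$ shows that the $\eta^i$ are bounded. Passing to a subsequence, we have $\eta^i\to\eta\in\partial l(0)$ and $\zeta^i\to\zeta=(w,P)$ weakly in $L^1$. Then

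$$\int_\Omega\langle\zeta,Dv\rangle+\langle\eta,Tv\rangle=0\quad\text{for all }v\in V.$$

Hence $w=\operatorname{div}P$, and (c) holds.

For $\varphi\in\mathrm{Lip}_0(\Omega)$ with $|\nabla\varphi|\le1$,

$$\int\langle P_i-P,\nabla\varphi\rangle=\int\langle\zeta^i,D\varphi\rangle-\int\langle w_i-w,\varphi\rangle .$$

The first term on the right is $O(1/i)$. The second tends to zero uniformly in $\varphi$, since these functions form a compact subset of $C(\bar\Omega;R^m)$. Therefore $\zeta^i-\zeta$ is null. All cluster points of $\zeta^i(x)$ lie in $\Gamma(x)$, so this set is nonempty, and Proposition 2 gives (a). Finally, (b) follows from (a), because $W_R(x)$ is convex and $\Gamma(x)^{\rm div}\subset\operatorname{conv}\Gamma(x)$. ∎

## 7 Proof of Theorem 2

Suppose first that an integrand with (i)–(iii) exists. The field given by Theorem 1 satisfies (3), so it is zero by (ii). Thus $0\in\Gamma(x)^{\rm div}$ a.e. By (iii) and Proposition 1(iii), $0\in K^{\rm div}$.

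Conversely, let $0\in K^{\rm div}$. We build an integrand whose slope runs through a null sequence of $K$-valued fields as $u^1\downarrow0$. Every change from one field to the next is accompanied by a negative derivative in $u^1$.

By scaling, assume that $K$ lies in the unit ball. Write points of $Z$ as $z=(s,z')$ with $s=u^1$, and subgradients as $(\sigma,\pi)$ with $\sigma=w^1$. We regard $K$ as a set of vectors $\pi$.

Let $\Sigma\subset(0,1)$ be a compact nowhere dense set of positive measure, and put $E=\Sigma^d$. Set $K(x)=K$ on $E$ and $K(x)=\{0\}$ elsewhere. By Lemma 1 there is a null sequence $f_i$ of selections of $K(\cdot)$.

**Step 1 – Construction.** For $j\ge1$ put $r_j=2^{-j}$ and $I_j=(r_{j+1},r_j)$. Let $\chi_j$ be the continuous function that is affine on each $I_i$, equals $1$ at $r_j$ and $0$ at the other $r_i$, vanishes for $s\le0$, and is constant for $s\ge r_1$. Let $\omega_j(s)=|I_j\cap(-\infty,s)|$. Both $\chi_j$ and $\omega_j$ vanish for $s\le r_{j+1}$.

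Put $\kappa(s)=\min\{s^2,1\}$ and $\mathcal B=\{v\in\mathrm{Lip}(Q):\|Dv\|_\infty\le C_0\}$, with $C_0$ from (T). The set $\mathcal B$ is compact in the uniform norm. Hence there are $\mu_j>0$ such that

$$\int_Q\kappa(v^1)\ge\mu_j\quad\text{if }v\in\mathcal B\text{ and }\max v^1\ge r_{j+1}. \tag{13}$$

Divide the positive integers into consecutive blocks $\mathcal N_1,\mathcal N_2,\dots$, where $\mathcal N_n$ has $n$ elements. Put $\theta_j=1/n$ for $j\in\mathcal N_n$. For each $n$, cut $Q$ into thin parallel strips of equal width and distribute them cyclically among sets $S_j$, $j\in\mathcal N_n$. If the strips are thin enough, then

$$5\Big|\int_Q(\theta_j-1_{S_j})\,\omega_j(v^1)\Big|\le2^{-j-1}\mu_j\quad\text{for all }v\in\mathcal B. \tag{14}$$

Given indices $i(1),i(2),\dots$, define for $j\in\mathcal N_n$

$$\pi_j=f_{i(n+1)}\ \text{ on }\bigcup\{S_{j'}:j'\in\mathcal N_n,\ j'<j\},\qquad \pi_j=f_{i(n)}\ \text{ elsewhere}.$$

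Then $\pi_j(x)\in K(x)$, and $\pi_{j+1}=\pi_j$ outside $S_j$, also when $j$ is last in its block. Each $f_{i(n)}$ occurs in finitely many $\pi_j$, on sets already fixed. By Lemma 1 we can therefore take the $i(n)$ so large that

$$\Big|\int_Q\chi_j(v^1)\langle\pi_j,(Dv)'\rangle\Big|\le2^{-j-1}\mu_j\quad\text{for all }v\in\mathcal B\text{ and all }j. \tag{15}$$

Set $\pi(x,s)=\sum_j\chi_j(s)\pi_j(x)$ and

$$H(x,z)=\max\{\langle\pi(x,s),z'\rangle,\ 2|z'|-s\}+5\sum_j(\theta_j-1_{S_j}(x))\,\omega_j(s).$$

The first expression can attain the maximum only when $|z'|\le s$. In that region, for $s\in I_j$,

$$|\partial_s\langle\pi(x,s),z'\rangle|\le\frac{2r_j}{r_{j+1}}\,1_{S_j}(x)=4\cdot1_{S_j}(x). \tag{16}$$

Thus $H+\kappa$ is Lipschitz in $z$, with a constant $\lambda$ independent of $x$. Define

$$L(x,z)=H(x,z)+\kappa(s)+\lambda C_0(|z|-1)_+ .$$

This integrand is uniformly Lipschitz, convex in $z'$, and zero at $z=0$.

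**Step 2 – Minimality.** Let $v\in\mathcal B$, and bound the maximum in $H$ below by its first expression. The integrals in (14) and (15) vanish unless $\max v^1\ge r_{j+1}$. Hence (13)–(15) give

$$\int_QH(x,Dv)\ge-\sum_j2^{-j}\int_Q\kappa(v^1)=-\int_Q\kappa(v^1).$$

For general $v\in W^{1,1}$, apply this to the function $\tilde v\in\mathcal B$ given by (T) at level $1$. Replacing $v$ by $\tilde v$ changes the integral of $H+\kappa$ by at most $\lambda C_0\int(|Dv|-1)_+$. This proves (i).

**Step 3 – Subgradients.** We claim that

$$3\sigma+\operatorname{dist}(\pi,K(x))\le0\quad\text{for all }(\sigma,\pi)\in\partial L(x,0)=\partial H(x,0). \tag{17}$$

Fix $x$, and let $o(1)$ refer to $z\to0$. By (16), at almost every $z$ near zero the gradient $(\sigma,\pi)$ of $H(x,\cdot)$ is of one of two types.

- If the first expression is the active one, $s\in I_j$ and $x\notin S_j$, then $\sigma=5\theta_j=o(1)$ and $\pi=\pi(x,s)\in K(x)$.
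- In all other cases, $\sigma\le-1+o(1)$ and $|\pi|\le2$.

Consider a small $z\ne0$. A proximal subgradient at $z$ lies in Clarke's generalized gradient, so it is a convex combination of limits of such gradients. Limits of the first type occur only if $s>0$, and they all have the same component $\pi(x,s)\in K(x)$. If the second type has total weight $\alpha$, then $\sigma\le-\alpha+o(1)$ and $\operatorname{dist}(\pi,K(x))\le3\alpha$. So (17) holds for this subgradient up to $o(1)$.

Now let $(\sigma,\pi)\in\partial_pH(x,0)$. For $|e|\le1$ and $z=(r_j,r_je/3)$ we have

$$H(x,z)\le r_j\big(\langle\pi_j(x),e\rangle/3+5\theta_j\big).$$

The proximal inequality gives $3\sigma+|\pi-\pi_j(x)|\le o(1)$ as $j\to\infty$. Passing to limits in the two cases proves (17), and with it (iii).

**Step 4 – Uniqueness of the multiplier.** By Theorem 1 some field satisfies (3) and the natural boundary condition. Let $P$ be any such field, and put $w=\operatorname{div}P$. By (17), $w^1\le0$. A constant test function gives $\int w^1=0$, so $w^1=0$ a.e. Then (17) shows that $(w,P)$ vanishes a.e. outside $E$.

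Let $\Pi$ be a closed box in $Q$ whose faces lie in hyperplanes $x_i=\text{const}\notin\Sigma$. Then $(w,P)$ vanishes near $\partial\Pi$. Test $\operatorname{div}P=w$ with affine functions cut off near $\partial\Pi$. This gives

$$\int_\Pi w=0,\qquad\int_\Pi(P+w\otimes x)=0 .$$

Such boxes approximate every box in $Q$. Hence $w=0$, and then $P=0$. ∎

## 8 Gradient Constraints

Let $U\subset M$ be compact and convex, and let $u_*\in\mathrm{Lip}(\Omega)$ satisfy $\nabla u_*\in U$ a.e. Consider the problem

$$\text{minimize }J(u)=\int_\Omega L(x,Du)\quad\text{over }u\in u_*+\mathrm{Lip}_0(\Omega)\text{ with }\nabla u\in U\text{ a.e.} \tag{18}$$

We assume:

**(B₁)** for some $\bar u\in u_*+\mathrm{Lip}_0(\Omega)$, the essential range of $\nabla\bar u$ lies in $\operatorname{int}U$;

**(B₂)** $L$ is measurable in $x$, $L(\cdot,Du_*)\in L^1$, and for some $r>0$ and $c\in L^1$ the function $L(x,\cdot)$ is $c(x)$-Lipschitz on $\{|u-u_*(x)|\le r,\ \operatorname{dist}(\xi,U)\le r\}$.

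Let $N_U$ denote the normal cone to $U$. A functional $\Lambda\in L^\infty(\Omega;M)^*$ is *singular* if there are sets $S_i$ with $|S_i|\to0$ and $\Lambda(\xi)=\Lambda(1_{S_i}\xi)$ for all $\xi$. By the Yosida–Hewitt theorem [27], every element of $L^\infty(\Omega;M)^*$ is the sum of an $L^1$ function and a singular functional.

**Theorem 6** *Assume (B₁) and (B₂), and let $u_*$ be a local minimizer in (18) for the norm of $W^{1,1}$. Then there are $(w,P)\in L^1(\Omega;Z)$ and a singular functional $\Lambda$ with the following properties.*

*(a) $(w,P)\in\operatorname{conv}\partial L(x,Du_*)+\{0\}\times N_U(\nabla u_*)$ a.e., and*

$$\int_\Omega\big(\langle w,v\rangle+\langle P,\nabla v\rangle\big)+\Lambda(\nabla v)=0\quad\text{for all }v\in\mathrm{Lip}_0(\Omega).$$

*(b) For a.e. $x$, the matrix $P(x)$ satisfies (2) for every $(A,\varphi)\in\mathcal T_\infty$ such that the essential range of $\nabla u_*(x)+A+\nabla\varphi$ lies in $\operatorname{int}U$.*

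*(c) $\Lambda(\xi-\nabla u_*)\le0$ for every measurable $\xi:\Omega\to U$.*

By (b), the value of $\langle P(x),\xi\rangle-L(x,u_*(x),\xi)$ at $\xi=\nabla u_*(x)$ is at least its value at each $\xi\in\operatorname{int}U$ with $\operatorname{rank}(\xi-\nabla u_*(x))\le1$. For $m=1$ or $d=1$ this is the maximum condition on all of $U$.

The proof uses the local form of Müller's truncation theorem [19]. Suppose that equi-Lipschitz maps $u_k$ converge uniformly to $u_0$ and that $\operatorname{dist}(\nabla u_k,U)\to0$ in $L^1$. Then there are $\tilde u_k\in u_0+\mathrm{Lip}_0(\Omega)$ with $|\{\tilde u_k\ne u_k\}|\to0$ and $\|\operatorname{dist}(\nabla\tilde u_k,U)\|_\infty\to0$.

**Proof.** Put $U(x)=U-\nabla u_*(x)$ and $\bar v=\bar u-u_*$, and normalize $L$ as in Section 4. Extend $L(x,\cdot)$ from the set in (B₂) to a $c(x)$-Lipschitz function on $Z$, with $c\ge1$. Take $N>\operatorname{diam}U$ and $\rho=N\operatorname{diam}\Omega$. Take $\delta>0$ such that $J(v)\ge0$ for feasible $v$ with $\|\nabla v\|_1\le2\delta$. Define $B$ and $X$ as in Theorem 4, with $V=\mathrm{Lip}_0(\Omega)$.

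**Step 1 – Penalization.** Let

$$\Pi_k(v)=k\int\operatorname{dist}^2(\nabla v,U(x)),\qquad \gamma_k=-\inf_X(J+\Pi_k)\ge0 .$$

We claim that $\gamma_k\to0$. Otherwise there are $\gamma>0$ and $v_k\in X$ with $J(v_k)+\Pi_k(v_k)\le-\gamma$. Since $J$ is bounded on $X$, $\operatorname{dist}(\nabla v_k,U(x))\to0$ in $L^2$. Apply Müller's theorem, in the original variables, to a uniformly convergent subsequence. It gives $\tilde v_k\in\mathrm{Lip}_0(\Omega)$ with

$$|\{\tilde v_k\ne v_k\}|\to0,\qquad \|\operatorname{dist}(\nabla\tilde v_k,U(x))\|_\infty\to0 .$$

By (B₁), $\hat v_k=(1-\alpha_k)\tilde v_k+\alpha_k\bar v$ is feasible for suitable $\alpha_k\to0$. Also $D(\hat v_k-v_k)\to0$ boundedly and in measure. For large $k$ we get $0\le J(\hat v_k)\le-\gamma+o(1)$, a contradiction.

**Step 2 – Approximate multipliers.** Repeat the construction of Section 5 with $\lambda=1$, no boundary term, $\epsilon_k=(\gamma_k+1/k)^{1/2}$, and $J_k+\Pi_k$ in place of $J_k$. Since $L(x,y)+c|y-Dv|\ge L(x,Dv)$, estimate (7) becomes

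$$\Delta_k+\epsilon_k\int c|y_k|^2\le\gamma_k+C/k .$$

So $y_k$ and $Dv_k$ tend to zero as before, and the cluster points of $\zeta_k(x)$ lie in $\partial L(x,0)$.

Let $n_k(x)$ be the gradient of $k\operatorname{dist}^2(\cdot,U(x))$ at $\nabla v_k(x)$. The penalized integrand satisfies (9) with $\zeta_k+(0,n_k)$ in place of $\zeta_k$ and with remainder $2kc|z|^2$. Thus (10) becomes

$$\ell_k(v-v_k)+\int\langle n_k,\nabla v-\nabla v_k\rangle\ge-C/k\quad\text{for all }v\in X .$$

Put $s_k(x)=\max_{\xi\in U(x)}\langle n_k(x),\xi\rangle$. Then $0\le s_k\le\langle n_k,\nabla v_k\rangle$. Taking $v=0$ shows that $\int\langle n_k,\nabla v_k\rangle\to0$. Therefore

$$\int s_k\to0,\qquad \ell_k(v)+\int\langle n_k,\nabla v\rangle\to0\quad\text{for all }v\in\mathrm{Lip}_0(\Omega). \tag{19}$$

By (B₁), $\langle n_k,\nabla\bar v\rangle+\alpha|n_k|\le s_k$ for some fixed $\alpha>0$. With (19), this bounds $n_k$ in $L^1$.

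Fix $(A,\varphi)\in\mathcal T_N$ and $\tau$ as in Step 4 of Section 5. Let $F$ be the set of $x$ for which $U(x)$ contains the $\tau$-neighborhood of the essential range of $A+\nabla\varphi$. On $F\cap O_k$ the penalty vanishes at $\nabla v_k+A+\nabla\varphi$, and it is nonnegative at $\nabla v_k$. So the argument leading to (12) applies there, with $P_k+n_k$ in place of $P_k$. On $F\setminus O_k$ we have $\langle n_k,A\rangle\le s_k$, because $A\in U(x)$, and the other terms are dominated. Consequently

$$\int_F\Big(\langle P_k+n_k,A\rangle-\int_QL(x,0,A+\nabla\varphi)\,dt\Big)_+dx\to0 . \tag{20}$$

**Step 3 – The limit.** Along a subsequence, $\zeta_k$ converges weakly to some $(w,P')$. By (P), this is a selection of $\operatorname{conv}\partial L(x,0)$. Let $n+\Lambda$ be a weak\* cluster point of $n_k$ in $(L^\infty)^*$, with $n\in L^1$ and $\Lambda$ singular. Put $P=P'+n$. The identity in (a) follows from (19).

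For a measurable selection $\xi$ of $U(\cdot)$ and a measurable set $E$, (19) also gives

$$\int_E\langle n,\xi\rangle+\Lambda(1_E\xi)\le0 .$$

Taking $E\subset\Omega\setminus S_i$ shows that $n(x)$ is normal to $U(x)$ at $0$ a.e., which completes (a). Taking $E=S_i$ and letting $i\to\infty$ gives (c).

Similarly, using (20) on subsets of $F\setminus S_i$ proves (2) a.e. on $F$. Do this for rational $\tau$ and a countable set of pairs, with $A$ dense among the matrices of rank at most one and $\varphi$ dense in $C_c^1(Q;R^m)$ for the $C^1$ norm. For an arbitrary pair in (b), shrinking the support of $\varphi$ and mollifying keeps $A+\nabla\varphi$ in the convex hull of its original essential range. That hull is a compact subset of $\operatorname{int}U(x)$. Hence (b) follows by approximation and continuity of $L$. ∎

## 9 Examples

The first example shows that the one-dimensional Euler condition cannot be carried over literally. The second separates Theorem 1 from Clarke's condition. The third has a discontinuous integrand.

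**Example 1.** Let $m=1$, $d=2$ and $K=\{(0,e),(0,-e)\}$, where $e$ is a nonzero row vector. By Proposition 1(i), $0\in K^{\rm div}$. Take the integrand of Theorem 2. A solution of (4) with the natural boundary condition would satisfy (3), so it would be $P=0$. But on a set of positive measure, every $w$ with $(w,0)\in\partial L(x,0)$ is negative. Thus (4) fails at a global minimum of a Lipschitz integrand that is convex in the gradient.

For $m=d=2$ it is also not enough to add, repeatedly, the segments of Proposition 1(i). Tartar's four matrices $\pm\operatorname{diag}(1,3)$, $\pm\operatorname{diag}(3,-1)$ have no rank-one differences, but their quasiconvex hull contains $0$ (see [20]). After their rows are rotated, Theorem 2 gives a problem whose only multiplier must be formed from these four matrices.

**Example 2.** Let $m=d$, let $\Omega$ be the unit ball with outer normal $\nu$, and let the boundary values be free. Put

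$$J(u)=\int_\Omega\max\{|\operatorname{div}u|-|u|,\,0\}\,dx-\int_{\partial\Omega}x_1\langle u,\nu\rangle .$$

For $d=1$ the integrand is that of Example 2 in [14]. We test $u_*=0$. A direct computation gives

$$\partial L(0)=\{(w,pI):|w|=|p|\le1\},\qquad \operatorname{conv}\partial L(0)=\{(w,pI):|w|\le1,\ |p|\le1\}.$$

The field $P=x_1I$ satisfies Clarke's condition (3) and the transversality condition. It also satisfies the Weierstrass condition with $R=\infty$, because $L(0,\xi)=|\operatorname{tr}\xi|$.

By Proposition 1(ii), Theorem 1 requires $P=pI$ with $|\nabla p|\le|p|\le1$ and $p=x_1$ on $\partial\Omega$. Such a $p$ is Lipschitz and changes sign, so it has a zero. Gronwall's inequality then forces $p\equiv0$, which is impossible. Hence $u_*=0$ is not even a weak minimum.

**Example 3.** The optimal design integrand of Kohn and Strang [15] is $F(\xi)=1+|\xi|^2$ for $\xi\ne0$, with $F(0)=0$. Let $L=F(\xi)-\langle f(x),u\rangle$ with $f\in L^2$, and let $u_*\in W^{1,2}$ give a strong local minimum. Assumptions (A₁)–(A₃) hold.

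Since $\partial F(0)=M$, an Euler inclusion stated with $\partial L$ alone puts no pointwise bound on $P$ where $\nabla u_*=0$. There, (2) gives $t\langle P,a\otimes e\rangle\le1+t^2$ for all real $t$ and all unit vectors $a,e$. So Theorem 1 yields, for all $m$ and $d$, one field $P$ with

$$\operatorname{div}P=-f,\qquad P=2\nabla u_*\ \text{ where }\nabla u_*\ne0,\qquad \max_{|e|=1}|Pe|\le2\ \text{ where }\nabla u_*=0 .$$

No computation of the quasiconvex envelope of $F$ is required.
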